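# A short proof of the diameter bound for average-link

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-link is a standard method for hierarchical agglomerative clustering. Laber and Batista (2024) proved that, on $n$ points of a metric space, each of its $k$ clusters has diameter at most $\min\{k,1+4\ln n\}\,k^{\log_2 3}$ times the optimal average diameter of a $k$-clustering. Their proof rests on an analysis by Dasgupta and Laber, which follows an evolving forest of families of clusters, and it adds an evolving graph to that forest. We give a short, self-contained proof that needs neither structure. We fix one partition of the space, chosen without reference to the algorithm, and apply the pigeonhole principle once. The factor $1+4\ln n$ drops to $2\ln n$. We also give short proofs of their other guarantees on the cohesion and separability of average-link.

## 1 Introduction

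An agglomerative clustering method begins with every point in a cluster of its own and repeatedly unites two clusters. It thus yields a $k$-clustering, that is, a partition into $k$ nonempty sets, for each $k$. Average-link always unites the two clusters that are closest on average.

Much of the theory of this method concerns objectives defined on the whole hierarchy, which say little about any one of its levels. Laber and Batista [LB24] instead bounded how compact and how well separated the clusters are at each level.

Their most demanding result is the bound on the maximum diameter. To verify it, a reader must follow an auxiliary process from [DL24], which splits and joins families of clusters as the algorithm runs, together with a case analysis of the diameters of these families. A second auxiliary process is then needed to pass from families to clusters. The purpose of this note is to remove both.

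### 1.1 Our results

Throughout, $(\mathcal X,\mathtt{dist})$ is a metric space with $n$ points. For nonempty sets $A,B\subseteq\mathcal X$, possibly overlapping, put

$$\mathtt{avg}(A,B)=\frac1{|A||B|}\sum_{a\in A}\sum_{b\in B}\mathtt{dist}(a,b),\qquad \mathtt{dist}(A,B)=\min_{a\in A,\,b\in B}\mathtt{dist}(a,b).$$

We write $\mathtt{diam}(A)$ for the largest and $\mathtt{avg}(A)$ for the mean distance between two different points of $A$. Both are $0$ for a singleton. Let $\mathcal A^k$ be the $k$-clustering of average-link, with ties broken arbitrarily. Let $\mathrm{OPT}_{\mathtt{AV}}(k)$ be the minimum of $\frac1k\sum_{C\in\mathcal C}\mathtt{diam}(C)$ over all $k$-clusterings $\mathcal C$.

Our main result is a new proof of Theorem 5.3 of [LB24], in a slightly stronger form. For every $k$ and every $S\in\mathcal A^k$,

$$\mathtt{diam}(S)\le\min\{k,\,2\ln n\}\;k^{\log_2 3}\,\mathrm{OPT}_{\mathtt{AV}}(k).$$

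The idea is to compare average-link with a partition into at most $k$ groups that minimizes $\sum_G\mathtt{diam}(G)^{\log_3 2}$. Any two groups of such a partition are farther apart than the smaller of their diameters. This forces two clusters of $\mathcal A^{k+1}$ to lie in one group, and that single pair bounds the cost of all the merges leading to $\mathcal A^k$. The complete proof consists of Section 2, Lemma 3.2 and Section 5.

We also reprove the remaining guarantees of [LB24]. For a clustering $\mathcal C$ with $k\ge2$ clusters, let $\mathtt{sep_{min}}(\mathcal C)$ and $\mathtt{sep_{av}}(\mathcal C)$ be the minimum and the mean of $\mathtt{avg}(C,C')$ over its $\binom k2$ pairs of clusters. Let $\mathrm{OPT}_{\mathtt{SEP}}(k)$ be the largest $\mathtt{sep_{av}}$ of a $k$-clustering, and put

$$\texttt{cs-ratio}_{\mathtt{AV}}(\mathcal C)=\frac{\max_{C\in\mathcal C}\mathtt{avg}(C)}{\mathtt{sep_{min}}(\mathcal C)},\qquad \texttt{cs-ratio}_{\mathtt{DM}}(\mathcal C)=\frac{\max_{C\in\mathcal C}\mathtt{diam}(C)}{\mathtt{sep_{min}}(\mathcal C)}.$$

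The table compares the upper bounds for $\mathcal A^k$. Here $H_n>\ln n$ is the $n$th harmonic number.

| Quantity | [LB24] | This note |
|---|---|---|
| $\texttt{cs-ratio}_{\mathtt{AV}}$ | $1$ | $1$ (Theorem 3.1) |
| $\texttt{cs-ratio}_{\mathtt{DM}}$ | $2H_n$ | $2\ln n$ (Theorem 3.3) |
| approximation factor for $\texttt{cs-ratio}_{\mathtt{DM}}$ | $6H_n$ | $6\ln n$ (Theorem 3.3) |
| $\mathrm{OPT}_{\mathtt{SEP}}(k)/\mathtt{sep_{av}}$ | $k+2H_n$ | $k/2+2\ln n$ (Theorem 4.1) |
| maximum diameter over $k^{\log_2 3}\mathrm{OPT}_{\mathtt{AV}}(k)$ | $\min\{k,1+4\ln n\}$ | $\min\{k,2\ln n\}$ (Theorem 5.3) |

### 1.2 Related work

**Average-link.** The closest works are [LB24] and [DL24]. Together they contain the only earlier proof of the diameter bound that we know.

The conclusion of our Lemma 5.2 is due to Dasgupta and Laber [DL24]. We keep two of their ideas. The first is that two clusters inside a set of small diameter, found by counting, cap the cost of the next merge. The second is that sets of diameters $a\le b$ at distance at most $a$ have a union of diameter at most $b+2a$. They interleave these facts along the execution. We use the second one beforehand, on the metric space alone, which makes the families, their update rules and their two-parameter invariant unnecessary.

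From [LB24] we keep the accounting of a diameter as $k$ group diameters plus $k-1$ links, but we obtain it from a projection onto the line rather than from a graph. Our Lemma 3.2 is a streamlined version of their Lemma 3.2. The threshold $1/3$ in Theorem 3.3 and the detour through a third cluster in Theorem 4.1 are also theirs.

**Other linkage methods.** The exponent $\log_2 3$ appeared earlier in the analysis of complete-linkage by Arutyunova et al. [AGRSW24], who compare with the optimal maximum diameter. In [DL24] the benchmark was strengthened to $\mathrm{OPT}_{\mathtt{AV}}(k)$. Our argument recovers that bound too.

**Separated partitions.** Uniting nearby parts of an optimal solution until they are separated is a familiar device. Lemma 8 of Drexler et al. [DHLSW23] uses it for the sum of radii, with a different notion of separation. The sum of diameters raised to the power $\log_3 2$ is the quantity that appears in the classical computation of the Hausdorff measure of the Cantor set.

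## 2 Preliminaries

The clustering $\mathcal A^n$ consists of the $n$ singletons. For $j=n,\dots,2$, average-link picks distinct $A,B\in\mathcal A^j$ with $\mathtt{avg}(A,B)$ minimum and replaces them by $A\cup B$, which gives $\mathcal A^{j-1}$. We call $\mathtt{avg}(A,B)$ the *cost* of this merge. Let $h_k$ be the largest cost among the $n-k$ merges that produce $\mathcal A^k$, with $h_n=0$.

Since an average lies between its smallest and largest terms, we have two facts.

- **(a)** If two current clusters are contained in a set $G$, the next merge costs at most $\mathtt{diam}(G)$.
- **(b)** A merge of a subset of $U$ with a subset of $V$ costs at least $\mathtt{dist}(U,V)$.

Averaging the triangle inequality over all triples in $A\times B\times C$ gives

$$\mathtt{avg}(A,C)\le\mathtt{avg}(A,B)+\mathtt{avg}(B,C).\tag{1}$$

For disjoint $A$ and $B$, the definition gives

$$\mathtt{avg}(C,A\cup B)=\frac{|A|\,\mathtt{avg}(C,A)+|B|\,\mathtt{avg}(C,B)}{|A|+|B|}.\tag{2}$$

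The merge applied to $\mathcal A^j$ costs $\mathtt{sep_{min}}(\mathcal A^j)$, and by (2) a merge never decreases $\mathtt{sep_{min}}$. This is the well-known monotonicity of average-link, and it shows that

$$h_k\le\mathtt{sep_{min}}(\mathcal A^k)\qquad\text{for }k\ge2.\tag{3}$$

We identify a point $x$ with the set $\{x\}$.

## 3 Cohesion and separability

In this section we bound the distances inside a cluster in terms of $h_k$. By (3), this bounds both ratios.

### 3.1 The $\texttt{cs-ratio}_{\mathtt{AV}}$ criterion

**Theorem 3.1.** *Every $S\in\mathcal A^k$ satisfies $\mathtt{avg}(S)\le h_k$. Hence $\texttt{cs-ratio}_{\mathtt{AV}}(\mathcal A^k)\le1$ for $k\ge2$.*

*Proof.* We may assume $|S|\ge2$. Each pair of points of $S$ is brought together by exactly one merge, and the cost of a merge is the mean distance over the pairs it brings together. So $\mathtt{avg}(S)$ is a weighted mean of the costs of the merges that built $S$. The second statement follows from (3). ∎

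As in [LB24], this result does not need the triangle inequality.

### 3.2 The $\texttt{cs-ratio}_{\mathtt{DM}}$ criterion

A point can drift away from the bulk of its cluster only if the cluster grows by a large factor. The next lemma makes this precise, and it is the source of every logarithm in our bounds.

**Lemma 3.2.** *If $x\in S\in\mathcal A^k$, then $\mathtt{avg}(x,S)\le h_k\ln|S|$. Consequently, $\mathtt{diam}(S)\le2h_k\ln|S|$.*

*Proof.* Suppose that one of the first $n-k$ merges unites the cluster $A$ containing $x$ with a cluster $B$. By (2), (1) and the inequality $1-1/t\le\ln t$,

$$\mathtt{avg}(x,A\cup B)-\mathtt{avg}(x,A)=\frac{|B|}{|A\cup B|}\bigl(\mathtt{avg}(x,B)-\mathtt{avg}(x,A)\bigr)\le\frac{|B|}{|A\cup B|}\,h_k\le h_k\ln\frac{|A\cup B|}{|A|}.$$

Sum over the merges leading from $\{x\}$ to $S$. Both sides telescope, which gives the first claim. The second follows from $\mathtt{dist}(x,y)\le\mathtt{avg}(x,S)+\mathtt{avg}(S,y)$. ∎

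Since $\ln|S|\le H_{|S|-1}$, the lemma and (3) imply Theorem 3.3 of [LB24]. The next result implies their Theorem 3.4.

**Theorem 3.3.** *Let $k\ge2$ and let $\mathrm{OPT}$ be the smallest $\texttt{cs-ratio}_{\mathtt{DM}}$ of a $k$-clustering. Then $\texttt{cs-ratio}_{\mathtt{DM}}(\mathcal A^k)$ is at most $2\ln n$ and at most $6\ln n\cdot\mathrm{OPT}$.*

*Proof.* The first bound follows from Lemma 3.2 and (3). It implies the second when $\mathrm{OPT}\ge1/3$.

Otherwise, let $\mathcal C$ be optimal and let $\Delta$ be its maximum diameter. Distinct $C,C'\in\mathcal C$ satisfy $3\Delta<\mathtt{avg}(C,C')\le\mathtt{dist}(C,C')+2\Delta$, so $\mathtt{dist}(C,C')>\Delta$. If $j>k$ and $\mathcal A^j$ refines $\mathcal C$, then two clusters of $\mathcal A^j$ lie in one cluster of $\mathcal C$. By (a) the next merge costs at most $\Delta$, so by (b) $\mathcal A^{j-1}$ also refines $\mathcal C$. Starting from $j=n$, we conclude that $\mathcal A^k=\mathcal C$. ∎

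## 4 Separability criteria

For separability, no optimal clustering needs to be examined. The guarantee already holds against the diameter of the whole space.

**Theorem 4.1.** *For every $k\ge2$,*

$$\mathrm{OPT}_{\mathtt{SEP}}(k)\le\mathtt{diam}(\mathcal X)\le\Bigl(\frac k2+2\ln n\Bigr)\mathtt{sep_{av}}(\mathcal A^k).$$

*Proof.* The first inequality holds because $\mathtt{sep_{av}}$ is a weighted mean of distances. For the second, write $s=\mathtt{sep_{av}}(\mathcal A^k)$, so that $h_k\le s$ by (3). Take $x\in A$ and $y\in B$, where $A,B\in\mathcal A^k$.

If $A=B$, Lemma 3.2 gives $\mathtt{dist}(x,y)\le2s\ln n$. If $A\ne B$, then by (1),

$$(k-1)\,\mathtt{avg}(A,B)\le\mathtt{avg}(A,B)+\sum_{C\in\mathcal A^k\setminus\{A,B\}}\bigl(\mathtt{avg}(A,C)+\mathtt{avg}(C,B)\bigr)\le\binom k2s,$$

since no pair of clusters occurs twice in the middle expression. Thus $\mathtt{avg}(A,B)\le ks/2$. By (1) and Lemma 3.2,

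$$\mathtt{dist}(x,y)\le\mathtt{avg}(x,A)+\mathtt{avg}(A,B)+\mathtt{avg}(B,y)\le\Bigl(\frac k2+2\ln n\Bigr)s.\qquad∎$$

## 5 On the cohesion of average-link

We now prove the diameter bound. Fix $1\le k\le n$ and put

$$D=k^{\log_2 3}\,\mathrm{OPT}_{\mathtt{AV}}(k).$$

We first choose the partition with which average-link will be compared. This step involves only the metric space.

**Lemma 5.1.** *There is a partition of $\mathcal X$ into nonempty groups $G_1,\dots,G_m$, with $m\le k$, such that*

1. $\sum_{i=1}^m\mathtt{diam}(G_i)\le D$*, and*
2. $\mathtt{dist}(G_i,G_j)>\mathtt{diam}(G_i)$ *whenever $i<j$.*

*Proof.* Let $p=\log_3 2$. Among the partitions $\mathcal G$ of $\mathcal X$ into at most $k$ groups, take one that minimizes

$$\Phi(\mathcal G)=\sum_{G\in\mathcal G}\mathtt{diam}(G)^p$$

and, subject to that, has the fewest groups. Number its groups by nondecreasing diameter.

Let $\mathcal T$ be a $k$-clustering with average diameter $\mathrm{OPT}_{\mathtt{AV}}(k)$. The function $t\mapsto t^p$ is subadditive and concave, so

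$$\Bigl(\sum_i\mathtt{diam}(G_i)\Bigr)^p\le\Phi(\mathcal G)\le\Phi(\mathcal T)\le k\,\mathrm{OPT}_{\mathtt{AV}}(k)^p=D^p.$$

This is item 1.

For item 2, let $i<j$, $a=\mathtt{diam}(G_i)$ and $b=\mathtt{diam}(G_j)$, so that $a\le b$. Suppose that $\mathtt{dist}(G_i,G_j)\le a$. Then $\mathtt{diam}(G_i\cup G_j)\le b+2a$. By concavity and $3^p=2$,

$$(b+2a)^p-b^p\le(a+2a)^p-a^p=a^p.$$

So uniting $G_i$ and $G_j$ gives fewer groups without increasing $\Phi$, a contradiction. ∎

The next lemma is the key step. It finds two clusters of $\mathcal A^{k+1}$ that were built entirely inside the same group.

**Lemma 5.2.** $h_k\le D$.

*Proof.* We may assume $k<n$. Label each cluster of $\mathcal A^{k+1}$ with the first of the groups $G_1,\dots,G_m$ that it meets. Since $m\le k$, two clusters $Y\ne Z$ get the same label $G$. Pick $y\in Y\cap G$ and $z\in Z\cap G$. The points of $R=(Y\cup Z)\setminus G$ lie in later groups, so each is at distance more than $\mathtt{diam}(G)$ from $G$.

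Let $j\ge k+1$. Since $\mathcal A^j$ refines $\mathcal A^{k+1}$, both $Y$ and $Z$ are unions of clusters of $\mathcal A^j$. Suppose that

$$\text{every cluster of }\mathcal A^j\text{ contained in }Y\cup Z\text{ is contained in }G\text{ or in }R.\tag{$*$}$$

Then the clusters of $\mathcal A^j$ that contain $y$ and $z$ are distinct subsets of $G$. By (a), the merge applied to $\mathcal A^j$ costs at most $\mathtt{diam}(G)$. By (b), it cannot unite a subset of $G$ with a subset of $R$, so $(*)$ holds for $\mathcal A^{j-1}$ as well.

Since $(*)$ holds for the singletons of $\mathcal A^n$, each of the merges applied to $\mathcal A^n,\dots,\mathcal A^{k+1}$ costs at most $\mathtt{diam}(G)\le D$. ∎

It remains to pass from costs to diameters.

**Theorem 5.3.** *For every $k$ and every $S\in\mathcal A^k$,*

$$\mathtt{diam}(S)\le\min\{k,\,2\ln n\}\;k^{\log_2 3}\,\mathrm{OPT}_{\mathtt{AV}}(k).$$

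*Proof.* Lemmas 3.2 and 5.2 give $\mathtt{diam}(S)\le2D\ln n$. We show that also $\mathtt{diam}(S)\le kD$.

Let $x$ be one of two points of $S$ at distance $\mathtt{diam}(S)$, and let $f(w)=\mathtt{dist}(x,w)$. Note that $|f(w)-f(w')|\le\mathtt{dist}(w,w')$. For each group $G_i$ that meets $S$, take the smallest closed interval containing $f(S\cap G_i)$. There are at most $k$ such intervals, and their total length is at most $D$ by Lemma 5.1. They cover $f(S)$, which includes both ends of $[0,\mathtt{diam}(S)]$. So the rest of this segment consists of at most $k-1$ open gaps.

A gap $(u,v)$ splits $S$ into the nonempty sets

$$U=\{w\in S: f(w)\le u\}\quad\text{and}\quad V=\{w\in S:f(w)\ge v\},$$

with $\mathtt{dist}(U,V)\ge v-u$. The first cluster formed inside $S$ that meets both sets arises from merging a subset of $U$ with a subset of $V$. By (b) and Lemma 5.2, $v-u\le h_k\le D$. Adding the intervals and the gaps gives $\mathtt{diam}(S)\le D+(k-1)D=kD$. ∎

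Two results of [DL24] follow with no further work. First, Theorem 3.1 and Lemma 5.2 give $\mathtt{avg}(S)\le D$ for every $S\in\mathcal A^k$. Second, Lemma 5.2 uses the merging rule only through (a) and (b). These also hold for complete-linkage, where the cost of a merge is the largest distance between the two clusters. Hence every cluster in the $k$-clustering of complete-linkage has diameter at most $D$.

**Limitations.** Our bounds improve on those of [LB24] only in constants, and we do not determine whether the exponent $\log_2 3$ is necessary for average-link. We do not revisit their lower-bound instances or their experiments.
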